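\documentclass[11pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bt}{\mathbf{t}}

\title[Sample-driven optimal stopping without a ranking]{Sample-driven optimal stopping without a ranking: From the maximum to arbitrary choice rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the sample-driven optimal stopping problem of Correa, Cristi, Epstein and Soto, each of $N$ items is shown to a decision maker in advance, independently with probability $p$. The others arrive in random order and she may keep one. If she sees relative ranks, her best competitive ratio $\alpha(p)$ against the maximum of the online items is about $0.671$ at $p=1/2$ and tends to $0.745$ as $p\to1$. We ask whether the ranking is needed. We replace the maximum by an arbitrary randomized choice rule, which picks at most one item from each set, obeys no consistency condition, and can be evaluated only on items already seen.

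We prove that nothing is lost when $p\ge1/2$. For every $N$ and every choice rule, an online algorithm selects each item with exactly $\alpha(p)$ times the probability that the rule picks it from the online set. This factor is optimal, so rankings are the hardest choice rules. The threshold $1/2$ is sharp: for $0<p<1/2$ we determine the optimal factor and show that it is strictly below $\alpha(p)$.

The exact algorithm queries the rule on all subsets of the observed items. At a loss of $\varepsilon$ in the factor, a number of draws from the rule per arrival that depends only on $p$ and $\varepsilon$ is enough. For $p\ge 1/2$ and $N\to\infty$, the factor $\alpha(p)-o(1)$ also holds for samples of fixed size, and hence for i.i.d.\ items from an unknown distribution.
\end{abstract}
\maketitle

\section{Introduction}

A prophet inequality compares someone who must decide on candidates one at a time with someone who can wait and see them all. The second person is almost always assumed to take a maximum. Many selection procedures do not work this way. A committee deciding by majority can have cyclic preferences, a knockout tournament depends on the draw, and a score normalized within the pool can reverse two candidates when a third is added. Such a procedure is a \emph{choice rule}: it names a winner in each set, and its answers on different sets need not be related. It is natural to ask how well it can be imitated online.

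For the maximum, much is known. With i.i.d.\ values from a known distribution the optimal ratio is $\alpha^*\approx0.745$ \cite{HK82,K86,CFHOV17}. Following Azar et al.\ \cite{AKW14}, several papers replace the distribution by samples. With as many samples as online items, Correa et al.\ \cite{CDFS19} and Kaplan et al.\ \cite{KNR20} obtain $1-1/\ee\approx0.632$, which was improved to $0.648$ in \cite{CDFSZ21}. Rubinstein et al.\ \cite{RWW20} approach $\alpha^*$ with linearly many samples. Correa, Cristi, Epstein and Soto \cite{CCES} study the $p$-sample-driven optimal stopping problem ($p$-DOS), in which every item of an adversarial list is sampled with probability $p$ and the decision maker (DM) sees relative ranks. They find the optimal ratio $\alpha(p)$ and show that $\alpha(1/2)\approx0.671$ and $p\alpha^*\le\alpha(p)\le\alpha^*$. Their algorithm has thresholds $t_1\le t_2\le\cdots$ and, after time $t_j$, accepts an item that is among the $j$ best so far.

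The argument for $1-1/\ee$ does not use the ranking. It compares the arriving item with a random set of earlier items, of the size the prophet would face, and this can be done with any choice rule. The better guarantees use maxima of sets of other sizes, or lower order statistics, and a general rule offers no analogue of either.

In this paper we study $p$-DOS with an arbitrary choice rule $c$. There are no values, so we ask for a guarantee item by item: each item should be selected with at least $\gamma$ times the probability that $c$ picks it from the online set $O$. Let $\gamma(p)$ be the best factor that can be guaranteed for all rules. To our knowledge this quantity has not been considered before.

\subsection*{Our results and overview of the paper}
Our main result, Theorem~\ref{thm:main}, is that $\gamma(p)=\alpha(p)$ for all $p\in[1/2,1)$. More precisely, for these $p$ there is an algorithm with
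\begin{equation}\label{eq:intro}
\PP(\ALG=e)=\alpha(p)\,\PP(c(O)=e)
\end{equation}
for every finite set of items, every rule $c$ and every item $e$. Both probabilities include the random choice of the sample. This raises the factor available for arbitrary rules from $1-1/\ee$ to the optimal one, which runs from $0.671$ to $0.745$. By \eqref{eq:intro}, the selected item has the same law as the offline winner, given that each exists. Every measure of quality, even one the DM never observes, is therefore preserved in expectation up to the factor $\alpha(p)$, and every group of items keeps its share of the selections. For a ranking, \eqref{eq:intro} strengthens the stochastic dominance guarantee of \cite{CCES}.

We give the algorithm in Section~\ref{sec:alg}, after the definitions in Section~\ref{sec:prelim}. Each observed item is owed a \emph{debt}, an estimate of the selection probability it has yet to receive. After time $t_j$ the algorithm accepts an item whose debt is among the $j$ largest. The order of the debts changes as items arrive, but we show that the debts of any rule remain majorized by those of a ranking. In Section~\ref{sec:opt} we prove by duality that, for $p\ge1/2$ and the target $\alpha(p)$, the debts are paid before time runs out. We also determine $\gamma(p)$ for $0<p<1/2$ and show that $\gamma(p)<\alpha(p)$ there. Thus a ranking helps in the worst case exactly when the sample is expected to be smaller than the online set.

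The exact algorithm queries $c$ on exponentially many sets. In Section~\ref{sec:variants} we obtain the factor $\gamma(p)-\varepsilon$ with a number of draws from $c$ per arrival that is independent of $N$. We also treat samples of fixed size.

Several ingredients have precedents. Border \cite{B91} showed that the winning probabilities of a symmetric rule are mixtures of those of priority rules; see also \cite{AFHHM12}. This suggests that rankings are the hardest case when the distribution is known. With samples, however, the DM can only decompose the rule on the set seen so far, and the rankings obtained for different sets need not agree. The debts take the place of this missing consistency. Keeping the probability of not having stopped independent of the observed set is the idea of the fresh-samples lemmas in \cite{CDFS19,CDFSZ21}, and our dual solution solves the differential equation of Mucci \cite{M73}. Guarantees in proportion to offline selection probabilities appear in fair online selection \cite{CCDN21}. Peng and Tang \cite{PT26} obtain an exact identity like \eqref{eq:intro}, with factor $\alpha^*$, for the maximum under known distributions and order selection. In the related setting of random-order contention resolution for one item, Dughmi et al.\ \cite{DLN26} obtain the factor $1-1/\ee$ from a single sample, which is optimal there.

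\section{Preliminaries}\label{sec:prelim}

\subsection{$p$-DOS with a choice rule}
Let $\Omega$ be a set of $N$ items. A \emph{choice rule} $c$ assigns to each $T\subseteq\Omega$ a random element $c(T)$ of $T\cup\{\bot\}$, where $\bot$ means that nothing is chosen. Each item joins the sample independently with probability $p\in(0,1)$. The other items form the online set $O$ and arrive in uniformly random order. The DM knows $N$ and $p$, sees the sample first, and may query the law of $c(T)$ for any set $T$ of items she has seen. She may select one online item, at the moment it arrives. An algorithm is \emph{$\gamma$-faithful} if
\[
\PP(\ALG=e)\ge\gamma\,\PP(c(O)=e)\qquad\text{for all }\Omega,\ c\text{ and }e\in\Omega .
\]
We let $\gamma(p)$ be the supremum of the achievable $\gamma$.

As usual, we give the items independent uniform arrival times in $[0,1]$ and let the sample consist of those arriving before $p$. The DM can generate these times herself. We write $S_t$ for the set of items that have arrived by time $t$, and $S[\theta]$ for a subset of $S$ that keeps each item independently with probability $\theta$. For a vector $z$ indexed by items, $z(U)=\sum_{e\in U}z(e)$.

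\subsection{Threshold algorithms for ranked items}
For positive thresholds $\bt=(t_1\le t_2\le\cdots)$ let $t_\infty=\lim_jt_j$ and $T_j=t_1\cdots t_j$. We call $[t_j,t_{j+1})$ \emph{phase $j$}, and on it we set
\[
\ell(t)=j,\qquad\sigma(t)=T_j/t^j .
\]
Then $\sigma$ is continuous, $\sigma(t_1)=1$ and $t\sigma'=-\ell\sigma$. For a finitely supported sequence $Y=(Y_1,Y_2,\dots)$ put
\[
y_j(t)=\sum_{i\ge j}Y_i\binom{i-1}{j-1}t^j(1-t)^{i-j},\qquad d_j=y_j-y_{j+1}.
\]
Differentiating gives
\begin{equation}\label{eq:y}
ty_j'=jd_j,\qquad td_j'=jd_j-(j+1)d_{j+1},\qquad y_j(1)=Y_j .
\end{equation}
We call $Y$ a \emph{value sequence} if it is also nonzero, nonnegative and nonincreasing. For thresholds in $(0,1]$ and for $q\in(0,1)$ define
\[
R(\bt,Y)=\int_{t_1}^{t_\infty}\sigma(t)\sum_{j\le\ell(t)}y_j(t)\,\frac{dt}{t},\qquad
\OPT_q(Y)=\sum_{k\ge1}(Y_k-Y_{k+1})\bigl(1-(1-q)^k\bigr).
\]
If the $i$-th best item is worth $Y_i$, these are the limits as $N\to\infty$ of the reward of the threshold algorithm and of the expected maximum in $\Omega[q]$. Let $F_k(\bt)$ be $R(\bt,Y)$ for the sequence of $k$ ones followed by zeros, and let
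\[
\omega(a,q)=\sup_{a\le t_1\le t_2\le\cdots\le1}\ \inf_{k\ge1}\frac{F_k(\bt)}{1-(1-q)^k}.
\]
This is positive for $a<1$ and nonincreasing in $a$. By linearity, every value sequence satisfies
\begin{equation}\label{eq:omega}
\sup_{\bt:\,t_1\ge a}R(\bt,Y)\ge\omega(a,q)\,\OPT_q(Y).
\end{equation}
We use two results of \cite[Sections 3 and 4]{CCES}, both for a DM who sees only relative ranks.
\begin{itemize}
\item[(F1)] The best competitive ratio for $p$-DOS that holds for all $N$ and all nonnegative values is $\alpha(p)=\omega(p,1-p)$. Moreover, $\alpha(p)\le\alpha^*<3/4$.
\item[(F2)] For a known value sequence $Y$, the optimal expected reward in $p$-DOS converges to $\sup_{\bt:\,t_1\ge p}R(\bt,Y)$ as $N\to\infty$.
\end{itemize}

\section{An algorithm for arbitrary choice rules}\label{sec:alg}

In this section we fix a starting time $a$, a benchmark density $q$ and a target factor $\alpha$, with
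\[
0<q\le a<1,\qquad0<\alpha<1 .
\]
We first build thresholds that depend only on these numbers. We then show that, if the thresholds stay below $1$, any rule can be imitated with factor exactly $\alpha$. The condition $q\le a$ lets the DM simulate $c(\Omega[q])$ from the start.

\subsection{The schedule}
Set $t_1=a$ and $\varphi_1=\alpha q^2$ on $[q,t_1]$. Given $t_1,\dots,t_j$ and $\varphi_j$ on $[q,t_j]$, define
\begin{equation}\label{eq:schedule}
\begin{gathered}
t_{j+1}=t_j+\frac{\varphi_j(t_j)}{T_j},\qquad
\varphi_j(t)=T_j\,(t_{j+1}-t)_+\quad(t\ge t_j),\\
\varphi_{j+1}(t)=j\int_q^t\varphi_j(\tau)\,d\tau\quad(q\le t\le t_{j+1}).
\end{gathered}
\end{equation}
We call the strictly increasing sequence $(t_j)$ the \emph{schedule} of $(a,q,\alpha)$. It may pass time $1$. Unless we say otherwise, $\ell$, $\sigma$ and $t_\infty$ now refer to the schedule. Put
\[
\delta_j(t)=\frac{\varphi_j(t)}{t^{j+1}},\qquad G_k(t)=\sum_{j\ge1}\min(j,k)\,\delta_j(t)\quad(k=0,1,\dots,\infty).
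\]
Informally, $G_k$ is the probability still owed to the $k$ best items seen when $c$ is a ranking, and $\delta_j$ is the gap between the $j$-th and $(j+1)$-st debts. Phase $j$ pays the $j$ largest debts until this gap closes.

\begin{lem}\label{lem:schedule}
Write $s=q/t$. The following hold for $t\in[a,t_\infty)$.
\begin{enumerate}
\item[(i)] $0\le\delta_j(t)\le\alpha s^2(1-s)^{j-1}$, with equality on the right at $t=a$.
\item[(ii)] $G_k(t)$ is nondecreasing and concave in $k$, $G_k(a)=\alpha(1-(1-q/a)^k)$, and
\begin{equation}\label{eq:G}
tG_k'=-k(G_k-G_{k-1})-\sigma\min(k,\ell).
\end{equation}
\item[(iii)] $G_\infty=\sigma-1+\alpha$, $(tG_1)'=-\sigma$ and $G_1>0$.
\end{enumerate}
Moreover, $t_\infty$ is finite and $G_\infty(t)\to G_\infty(t_\infty)=0$ as $t\uparrow t_\infty$.
\end{lem}

\begin{proof}
By induction $\varphi_j(t)\le\alpha q^2(t-q)^{j-1}$, with equality for $t\le a$. This gives (i), the value of $G_k(a)$, and the right to differentiate our series term by term. Concavity holds because $\min(j,k)$ is concave in $k$. Since $\varphi_{j-1}$ vanishes after $t_j$, \eqref{eq:schedule} yields
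\[
t\delta_j'=-(j+1)\delta_j+(j-1)\delta_{j-1}-\sigma\mathbf 1_{\{\ell=j\}}.
\]
Multiplying by $\min(j,k)$ and summing gives \eqref{eq:G}, whose case $k=1$ is $(tG_1)'=-\sigma$. Multiplying by $j$ and summing gives $G_\infty'=\sigma'$. Also $G_1\ge\delta_\ell>0$. The positive function $tG_1$ decreases at rate $\sigma\ge1-\alpha$, so $t_\infty<\infty$. Every $\delta_j$ vanishes at $t_\infty$, and the last claim follows from (i) by dominated convergence.
\end{proof}

\subsection{Paying the largest debts}
Assume that $t_\infty\le1$ and fix a rule $c$. For $S\subseteq\Omega$ and $t\ge a$ let
\[
D_t(S,e)=\alpha\,\PP\bigl(c(S[q/t])=e\bigr).
\]
Thus $D_t(S_t,e)$ is an unbiased estimate of the target $\alpha\PP(c(\Omega[q])=e)$. For $t\in[a,t_\infty]$ we define debts $r_t(S,e)$ and acceptance probabilities $x_t(S,e)$, both zero for $e\notin S$, by $r_a=D_a$ and, for almost every $t$,
\begin{align}
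t\,\partial_tr_t(S,e)&=\sum_{f\in S}\bigl(r_t(S-f,e)-r_t(S,e)\bigr)-\sigma(t)\,x_t(S,e),\label{eq:r}\\
x_t(S,\cdot)&\in\operatorname{argmax}\Bigl\{\sum_{e\in S}r_t(S,e)\,x(e):\ x\in[0,1]^S,\ x(S)\le\ell(t)\Bigr\}.\label{eq:x}
\end{align}
So $x_t(S,\cdot)$ marks the $\ell(t)$ largest positive debts, with ties split fractionally.

A Lipschitz solution exists by induction on $|S|$. Indeed, there are finitely many intervals on which $\min(\ell,|S|)$ is constant. On each, \eqref{eq:r} and \eqref{eq:x} form a differential inclusion whose right side is upper semicontinuous, has nonempty compact convex values and grows at most linearly. Such an inclusion has a solution on the whole interval \cite[Chapter 2]{AC84}. We fix a solution for $S$ as a function of the restriction of $c$ to the subsets of $S$, so that the DM knows $x_t(S_t,\cdot)$ at time $t$.

\medskip\noindent\textbf{The debt algorithm.} When an item $e$ arrives at a time $t\in[a,t_\infty)$, select it with probability $x_t(S_t,e)$. In addition, throughout $[a,t_\infty)$, quit without selecting at rate $(\ell(t)-x_t(S_t,S_t))/t$.
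\medskip

The next lemma is the reason why rankings are the hardest rules.

\begin{lem}\label{lem:major}
For all $t\in[a,t_\infty]$ and $U\subseteq S\subseteq\Omega$ we have $0\le r_t(S,U)\le G_{|U|}(t)$.
\end{lem}

\begin{proof}
Let $\Delta(t)$ be the maximum of $r_t(S,U)-G_{|U|}(t)$ over all $U\subseteq S\subseteq\Omega$. Taking $U=\emptyset$ shows $\Delta\ge0$. The rule can choose from $U$ only if $S[q/a]$ meets $U$, so $\Delta(a)=0$. The function $\Delta$ is Lipschitz, and at almost every $t$ its derivative equals that of any function attaining the maximum.

Take such a $t$ with $\Delta(t)>0$, and a maximizing pair $(S,U)$ with $k=|U|$ as small as possible. Compare $U$ with $U-e$ for $e\in U$, and with $U+f$ for $f\in S\setminus U$. This gives
\[
r_t(S,e)>G_k-G_{k-1}\ge G_{k+1}-G_k\ge r_t(S,f).
\]
The debts in $U$ are therefore positive and strictly larger than all other debts in $S$. By \eqref{eq:x}, $x_t(S,U)=\min(k,\ell)$. Next, by maximality, $r_t(S-f,U-f)-r_t(S,U)$ is at most $0$ if $f\notin U$ and at most $G_{k-1}-G_k$ if $f\in U$. Summing \eqref{eq:r} over $e\in U$ we get
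\[
t\,\partial_tr_t(S,U)\le-k(G_k-G_{k-1})-\sigma\min(k,\ell)=tG_k' .
\]
So $\Delta'\le0$ almost everywhere on $\{\Delta>0\}$, and hence $\Delta\equiv0$.

For the lower bound, suppose the smallest of all debts $r_t(S,e)$ is negative. Then $x_t(S,e)=0$ and every term of the sum in \eqref{eq:r} is nonnegative. The same argument shows that no debt can become negative.
\end{proof}

\begin{thm}\label{thm:alg}
If $t_\infty\le1$, the debt algorithm satisfies $\PP(\ALG=e)=\alpha\,\PP(c(\Omega[q])=e)$ for all $\Omega$, $c$ and $e$.
\end{thm}

\begin{proof}
Given $S_t=S$, let $\pi_t(S)$ be the probability that the algorithm has neither selected nor quit by time $t$, and $A_t(S,e)$ the probability that it has selected $e$. After multiplication by $t^{|S|}$, each is an integral over the arrival times in $[0,t]^S$. When we differentiate in $t$, each $f\in S$ contributes a boundary term in which $f$ arrives at time $t$. We obtain
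\begin{align}
t\,\partial_t\pi_t(S)&=\sum_{f\in S}\bigl((1-x_t(S,f))\pi_t(S-f)-\pi_t(S)\bigr)-\bigl(\ell(t)-x_t(S,S)\bigr)\pi_t(S),\label{eq:pi}\\
t\,\partial_tA_t(S,e)&=\sum_{f\in S}\bigl(A_t(S-f,e)-A_t(S,e)\bigr)+x_t(S,e)\,\pi_t(S-e),\notag
\end{align}
with $\pi_a=1$ and $A_a=0$. The linear system \eqref{eq:pi} has the solution $\pi_t(S)=\sigma(t)$, which is unique. Hence $A+r$ solves the linear system
\[
t\,\partial_tX_t(S,e)=\sum_{f\in S}\bigl(X_t(S-f,e)-X_t(S,e)\bigr),\qquad X_a=D_a .
\]
So does $D$, because $\theta\frac{d}{d\theta}\E g(S[\theta])=\sum_{f\in S}\bigl(\E g(S[\theta])-\E g((S-f)[\theta])\bigr)$ for any set function $g$. Therefore
\begin{equation}\label{eq:ADr}
A_t=D_t-r_t .
\end{equation}
By Lemmas~\ref{lem:schedule} and~\ref{lem:major}, $r_{t_\infty}=0$. Averaging \eqref{eq:ADr} over $S_{t_\infty}$ completes the proof.
\end{proof}

\section{The optimal guarantee}\label{sec:opt}

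It remains to find the largest $\alpha$ for which the schedule ends by time $1$. This could be smaller than $\omega(a,q)$, since the definition of $\omega$ allows an algorithm to make up for neglecting an item by selecting better ones more often. We show that this freedom is of no use when $q\le a$ and $\alpha\le3/4$. We then deduce the value of $\gamma(p)$.

\subsection{When the schedule ends on time}
We first compute the reward of the schedule on ranked items. For finitely supported $Y$, equations \eqref{eq:y} and \eqref{eq:G} give
\[
t\Bigl(\sum_kd_kG_k\Bigr)'=-\sigma\sum_kd_k\min(k,\ell)=-\sigma\sum_{j\le\ell}y_j .
\]
The functions $\alpha(1-(1-q/t)^k)$ agree with $G_k$ at $a$ and satisfy \eqref{eq:G} without its last term. The same computation for them shows that $\sum_kd_k(a)G_k(a)=\alpha\OPT_q(Y)$. So if $\bt\wedge1$ is the schedule truncated at $1$ and $b=\min(t_\infty,1)$, then
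\begin{equation}\label{eq:pair}
R(\bt\wedge1,Y)=\alpha\,\OPT_q(Y)-\sum_kd_k(b)\,G_k(b).
\end{equation}

We also need the schedule to be regular. The following estimates are proved in Appendix~\ref{app}.

\begin{lem}\label{lem:est}
Let $\alpha\le3/4$, and put $g_k=t_{k+1}-t_k$, $h_k=\ln(t_{k+1}/t_k)$ and $\kappa_k=k(t_\infty-t_k)/t_k$. Then:
\begin{enumerate}
\item[(a)] $h_1\le\ln(7/4)$, and $h_k\le\frac1{k(k+1)}$ for $k\ge2$;
\item[(b)] $\kappa_2g_2\le t_2/4$, and $\frac k{k-1}\kappa_kg_k\le0.995\,g_{k-1}$ for $k\ge3$.
\end{enumerate}
\end{lem}

\begin{thm}\label{thm:dual}
If $q\le a$, $\alpha\le3/4$ and $t_\infty>1$, then some value sequence $Y$ satisfies
\[
\sup_{\tilde\bt:\,\tilde t_1\ge a}R(\tilde\bt,Y)<\alpha\,\OPT_q(Y).
\]
\end{thm}

\begin{proof}
We choose $Y$ so that the DM is indifferent at each threshold. We then show that $Y$ is a value sequence and that the truncated schedule is optimal for it.

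Let $K$ satisfy $t_K<1\le t_{K+1}$. In this proof we end phase $K$ at time $1$ and write $t_{K+1}=1$. This can only decrease $g_K$ and $h_K$, so Lemma~\ref{lem:est} still applies. For $Y$ supported on $\{1,\dots,K\}$, let $V$ solve
\[
tV'=-Z\ \text{ on }[a,1],\qquad V(1)=0,\qquad\text{where }Z=\sum_{j\le\ell}(y_j-V).
\]
The conditions $y_j(t_j)=V(t_j)$ for $2\le j\le K$ are $K-1$ homogeneous linear equations in $Y_1,\dots,Y_K$. Fix a nonzero solution, with its sign chosen so that $Z(1)\ge0$. The conditions make $Z$ continuous, and we write $Z_k=Z(t_k)$.

Let $n_j=jd_j$, and on phase $k$ let $w=V-y_{k+1}$. Then $w(t_{k+1})=0$, and $w(t_k)=d_k(t_k)$ if $k\ge2$. By \eqref{eq:y},
\begin{equation}\label{eq:Zw}
tZ'=(k+1)Z+kw,\qquad tw'=-Z-n_{k+1}\qquad\text{on phase }k.
\end{equation}

\emph{Step 1: $Z$ is nonnegative.} We prove for $k=K,\dots,1$ that
\begin{equation}\label{eq:Ik}
Z_{k+1}\ge0\quad\text{and}\quad0\le n_{k+1}\le Z_{k+1}/k\ \text{ on }[a,t_{k+1}],
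\end{equation}
and that $Z\ge0$ on phase $k$. For $k=K$, \eqref{eq:Ik} holds because $n_{K+1}=0$. Assume \eqref{eq:Ik} for $k$, and follow phase $k$ backwards with $v=\ln(t_{k+1}/t)\in[0,h_k]$. As long as $Z$ stays nonnegative, \eqref{eq:Zw} gives $w\ge0$ and $Z\le Z_{k+1}$, and then
\begin{equation}\label{eq:Zb}
0\le kw\le(k+1)vZ_{k+1},\qquad
\Bigl(\ee^{-(k+1)v}-\frac{(k+1)v^2}2\Bigr)Z_{k+1}\le Z\le\ee^{-(k+1)v}Z_{k+1}.
\end{equation}
For $k\ge2$ we have $(k+1)v\le1/k$, so the bracket is at least $1-(k+1)v\ge1-1/k$. For $k=1$ it is positive, because $\ee^{-v}\ge4/7>\ln(7/4)\ge v$. So if $Z_{k+1}>0$, then $Z$ never reaches $0$ and \eqref{eq:Zb} holds on the whole phase. If $Z_{k+1}=0$, then $Z$ and $w$ vanish on the phase and \eqref{eq:Zb} holds too.

For $k\ge2$ we conclude that $0\le n_k(t_k)\le Z_{k+1}/k$ and
\begin{equation}\label{eq:Zratio}
Z_{k+1}/k\le Z_k/(k-1).
\end{equation}
Since $tn_k'=k(n_k-n_{k+1})$, the function $n_k$ moves towards $n_{k+1}$ as $t$ decreases. It therefore stays in $[0,Z_{k+1}/k]$ on $[a,t_k]$, which gives \eqref{eq:Ik} for $k-1$.

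\emph{Step 2: $Y$ is a value sequence.} By \eqref{eq:y} and \eqref{eq:Zw}, $\sigma\cdot(Z-y_k+V)$ is constant on phase $k$. Evaluating it at both ends and using \eqref{eq:Zb}, we get for $k\ge2$
\begin{equation}\label{eq:dend}
d_k(t_{k+1})=Z_{k+1}-\ee^{kh_k}Z_k\ge(1-\ee^{-h_k})Z_{k+1}=\frac{g_k}{t_{k+1}}Z_{k+1}.
\end{equation}
For $k=1$ we simply have $d_1(t_2)=Z_2$.

Let $\hat d_k=d_k/t^k$, so that $\hat d_k'=-(k+1)\hat d_{k+1}$. We show that $\hat d_k\ge0$ on $[a,1]$ by downward induction. We have $\hat d_{K+1}=0$ and $\hat d_K=Y_K$. The latter is nonnegative, by Step 1 if $K\ge2$ and because $Y_1=Z(1)$ if $K=1$.

Now let $2\le k\le K$ and assume $\hat d_k,\hat d_{k+1}\ge0$. Then $\hat d_{k-1}$ and $\hat d_k$ are nonincreasing, so it suffices to show $\hat d_{k-1}(1)\ge0$. Write $h=h_k$. By \eqref{eq:dend}, \eqref{eq:Zb} and $(k+1)h\le1/k$,
\[
t_k^k\,\hat d_k(t_{k+1})=\ee^{-kh}Z_{k+1}-Z_k\le(\ee^h-1)Z_k+\frac{h\ee^h}2\cdot\frac{Z_{k+1}}k .
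\]
By \eqref{eq:Ik}, on phase $k$ the function $t_k^k\hat d_k(t)$ exceeds its final value by at most $\ln(t_{k+1}/t)Z_{k+1}/k$. The average of $\ln(t_{k+1}/t)$ over the phase is at most $h/2$, by convexity. Also $\frac h2(\ee^h+1)\le(1+\frac{h^2}{12})(\ee^h-1)\le1.003\,(\ee^h-1)$, and $\ee^h-1=g_k/t_k$. Together with \eqref{eq:Zratio}, these bound the average of $t_k^k\hat d_k$ over phase $k$ by
\[
1.003\,\frac k{k-1}\,\frac{g_k}{t_k}\,Z_k .
\]
As $\hat d_k$ is nonincreasing, the same bound holds for its average over $[t_k,1]$. Since $1<t_\infty$,
\[
t_k^{k-1}\hat d_{k-1}(1)=d_{k-1}(t_k)-kt_k^{k-1}\int_{t_k}^1\hat d_k(t)\,dt
\ge d_{k-1}(t_k)-1.003\,\frac k{k-1}\,\frac{\kappa_kg_k}{t_k}\,Z_k .
\]
The right side is nonnegative by Lemma~\ref{lem:est}(b), because $d_{k-1}(t_k)\ge g_{k-1}Z_k/t_k$ for $k\ge3$ and $d_1(t_2)=Z_2$. This completes the induction. In particular $Y_k-Y_{k+1}=d_k(1)\ge0$ for all $k$.

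\emph{Step 3: the truncated schedule is optimal for $Y$.} By Steps 1 and 2, $V$ is nonnegative and nonincreasing, and each $y_j$ is nondecreasing. For $2\le j\le K$ the difference $y_j-V$ vanishes at $t_j$. It is nonnegative for $j=1$, since $Z(a)\ge0$, and nonpositive for $j>K$. Hence $Z=\sum_j(y_j-V)_+$. For any thresholds $\tilde\bt$ in $[a,1]$, with associated $\tilde\ell$ and $\tilde\sigma$, it follows that
\[
-t(\tilde\sigma V)'=\tilde\sigma\bigl(\tilde\ell V+Z\bigr)\ge\tilde\sigma\sum_{j\le\tilde\ell}y_j ,
\]
with equality for $\bt\wedge1$. Integrating gives $R(\tilde\bt,Y)\le V(a)=R(\bt\wedge1,Y)$. By \eqref{eq:pair} this is strictly below $\alpha\OPT_q(Y)$, since $G_k(1)>0$ for all $k\ge1$ and $Y\ne0$.
\end{proof}

\begin{cor}\label{cor:time}
Let $q\le a$ and $\alpha\le3/4$. Then $t_\infty\le1$ if and only if $\alpha\le\omega(a,q)$. If $\alpha<\omega(a,q)\le3/4$, then there is $\theta\in(a,1)$ with $\alpha\le\omega(a/\theta,q/\theta)$ and $t_\infty\le\theta$.
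\end{cor}

\begin{proof}
If $t_\infty\le1$, then \eqref{eq:pair} gives $F_k(\bt)=\alpha(1-(1-q)^k)$ for all $k$, so $\alpha\le\omega(a,q)$. If $t_\infty>1$, then Theorem~\ref{thm:dual} and \eqref{eq:omega} give $\alpha>\omega(a,q)$.

For the second claim, use bars for the schedule of $(a,q,\bar\alpha)$ with $\bar\alpha=\omega(a,q)$. It has $\bar t_\infty\le1$. For $\theta\in(a,\bar t_\infty)$, dividing all times by $\theta$ gives the schedule of $(a/\theta,q/\theta,\bar\alpha)$, with functions $\bar G_k(\theta t)$. Applying \eqref{eq:pair} to it yields $\omega(a/\theta,q/\theta)\ge\bar\alpha-\bar G_\infty(\theta)/q$. This is at least $\alpha$ for $\theta$ close to $\bar t_\infty$. The schedule of $(a/\theta,q/\theta,\alpha)$ then ends by time $1$, so that of $(a,q,\alpha)$ ends by time $\theta$.
\end{proof}

\subsection{Solving for all values of $p$}
We can now prove the main result.

\begin{thm}\label{thm:main}
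Let $p\in(0,1)$.
\begin{enumerate}
\item[(i)] If $p\ge1/2$, then $\gamma(p)=\alpha(p)$.
\item[(ii)] If $p<1/2$, then $\gamma(p)=\omega(1-p,1-p)<\alpha(p)$.
\end{enumerate}
In both cases there is an algorithm with $\PP(\ALG=e)=\gamma(p)\,\PP(c(O)=e)$ for every finite $\Omega$, every choice rule $c$ and every item $e$.
\end{thm}

\begin{proof}
Let $q=1-p$, $a=\max(p,q)$ and $\omega=\omega(a,q)$. By (F1), $\omega\le\alpha(p)<3/4$. By Corollary~\ref{cor:time} the schedule of $(a,q,\omega)$ ends by time $1$. The debt algorithm selects only online items because $a\ge p$, and $O$ is distributed as $\Omega[q]$. So Theorem~\ref{thm:alg} gives the exact factor $\omega$. It remains to prove $\gamma(p)\le\omega$ and the strict inequality in (ii).

\emph{The case $p\ge1/2$.} Here $\omega=\alpha(p)$. A DM who sees relative ranks can evaluate the rule that picks the best item of a set. On this rule, a $\gamma$-faithful algorithm is $\gamma$-competitive for all nonnegative values. So $\gamma(p)\le\alpha(p)$ by (F1).

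\emph{The case $p<1/2$.} Here $a=q$. Take $\alpha\in(\omega,3/4]$. Its schedule has $t_\infty>1$, so Theorem~\ref{thm:dual} provides a value sequence $Y$. Let $\Sigma=\sum_jY_j$ and fix a small $\varepsilon>0$. Rank the items uniformly at random and give the $j$-th best the value $Y_j$. Let $c(T)$ be the best item of $T$ if $|T|\ge(q-\varepsilon)N$, and $\bot$ otherwise. As $N\to\infty$, a $\gamma$-faithful algorithm earns at least $\gamma\OPT_q(Y)-o(1)$.

We bound its reward from above. Until it has seen $(q-\varepsilon)N$ items it knows nothing about the ranking, so selections made by then contribute at most $\Sigma/N$. With probability $1-o(1)$ this covers all times before $q-2\varepsilon$. Items arriving in $[q-2\varepsilon,q]$ contribute at most $2\varepsilon\Sigma$. The selections after time $q$ define a rank-based algorithm for $q$-DOS, so by (F2) they contribute at most $\sup_{t_1\ge q}R(\bt,Y)+o(1)$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives $\gamma<\alpha$. Hence $\gamma(p)\le\omega$.

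Finally, the schedule of $(q,q,\omega)$ has $F_k=\omega(1-p^k)$ for all $k$. Move its first threshold from $q$ to $\lambda q$, where $\max(\omega,p/q)<\lambda<1$. This multiplies $\sigma$ by $\lambda$ after time $q$. On $[\lambda q,q]$ the integral of $\sigma(t)/t$ is $1-\lambda$, and for $F_k$ we have $y_1(t)=1-(1-t)^k\ge\lambda(1-p^k)$ by concavity. Thus $\alpha(p)\ge\lambda\omega+(1-\lambda)\lambda>\omega$.
\end{proof}

For $p=1/2$ and $\alpha=0.671$, the recursion \eqref{eq:schedule} gives $t_2\approx0.836$, $t_3\approx0.903$ and $t_4\approx0.941$. These agree with the thresholds found numerically for rankings in \cite[Table 1]{CCES}. For small $p$ the two problems are far apart. Since $F_1(\bt)\le t_1\ln(1/t_1)$, part (ii) gives $\gamma(p)\le\ln\frac1{1-p}$, whereas $\alpha(p)\ge1/\ee$.

\section{On bounded queries and dependent sampling}\label{sec:variants}

The debt algorithm uses the exact law of $c$ on all subsets of the observed items, and its analysis uses independent sampling. We now relax each of these separately.

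\subsection{A bounded number of draws per arrival}
We estimate the debts by nested simulation. Some care is needed because the guarantee must also hold, multiplicatively, for items that are very rarely chosen.

\begin{thm}\label{thm:draws}
For all $p\in(0,1)$ and $\varepsilon>0$ there is a $(\gamma(p)-\varepsilon)$-faithful algorithm that accesses $c$ only through independent draws of $c(T)$. The number of draws per arrival is bounded in terms of $p$ and $\varepsilon$.
\end{thm}

\begin{proof}
Let $q=1-p$ and $a=\max(p,q)$, and fix a positive $\alpha\in(\gamma(p)-\varepsilon,\gamma(p))$. By Corollary~\ref{cor:time}, $t_\infty<1$. Choose an integer $B$ with $\theta:=(a/t_\infty)^{1/B}\ge t_\infty$, and let $\tau_b=a\theta^{-b}$, so that $\tau_B=t_\infty$. For $1\le b\le B$ put
\[
H_b(k)=G_k(\tau_b)+\int_{\tau_{b-1}}^{\tau_b}\sigma(t)\min(k,\ell(t))\,\frac{dt}t .
\]
Then $H_b(1)>0$, and $H_b(\infty)=G_\infty(\tau_{b-1})$ by Lemma~\ref{lem:schedule}(iii). If $X_t\sim\mathrm{Bin}(k,t/\tau_b)$, then \eqref{eq:G} gives $t\frac d{dt}\E G_{X_t}(t)=-\sigma\,\E\min(X_t,\ell)\ge-\sigma\min(k,\ell)$. Therefore
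\begin{equation}\label{eq:thin}
\E\,G_{\mathrm{Bin}(k,\theta)}(\tau_{b-1})\le H_b(k).
\end{equation}

Call a vector $z\ge0$ on $S$ \emph{$b$-feasible} if $z(U)\le H_b(|U|)$ for all $U\subseteq S$. This says that $z$ is weakly majorized by the vector of the first $|S|$ increments of the concave function $H_b$. So $z$ is the image of that vector under a doubly substochastic matrix \cite[Chapter 2]{MOA11}. Applying the matrix to each term of $H_b$ gives a splitting
\begin{equation}\label{eq:split}
z=z'+\int_{\tau_{b-1}}^{\tau_b}\sigma(t)\,x_t\,\frac{dt}t,
\end{equation}
where $0\le z'(U)\le G_{|U|}(\tau_b)$ for all $U$, $x_t\in[0,1]^S$ and $x_t(S)\le\ell(t)$.

Fix a small $\eta>0$ and a large integer $M$. Procedure $P_0(S)$ returns $\alpha$ times the indicator vector of a draw of $c(S[q/a])$. Procedure $P_b(S)$ makes $M$ independent runs of $P_{b-1}(S[\theta])$, each with a fresh subset, and lets $z$ be $1-\eta$ times their average. It replaces $z$ by $0$ if $z$ is not $b$-feasible. It then computes \eqref{eq:split} and returns $z'$. This uses $M^b$ draws.

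Consider $z$ before the replacement. It always has $z(S)\le(1-\eta)H_b(\infty)$, and $\E z(U)\le(1-\eta)H_b(|U|)$ by \eqref{eq:thin}. Fix $L$ with $H_b(L)\ge(1-\eta)H_b(\infty)$ for all $b$. Only sets with $|U|<L$ can violate feasibility, and a violation forces $\|z-\E z\|_2\ge\eta H_b(1)/\sqrt L$. Every output is nonnegative with sum at most $1$. So the expectation of $\|z-\E z\|_2^2$ is at most $2/M$, even conditionally on one of the $M$ runs. For $M$ large, independently of $S$ and $c$, the conditional probability of a replacement is thus at most $\eta$. Consequently the replacement costs each coordinate at most an $\eta$ fraction of its expectation.

Fix an item $e$. In a run of $P_b(\Omega[\tau_b])$, let $R_b$ and $J_b$ be the expected $e$-coordinates of the two terms in \eqref{eq:split}. We have shown that $R_b+J_b\ge(1-\eta)^2R_{b-1}$. Since $R_0=\alpha\PP(c(O)=e)$ and $R_B=0$,
\[
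\sum_{b=1}^BJ_b\ge(1-\eta)^{2B}\alpha\,\PP(c(O)=e).
\]

The algorithm is as follows. When an item $e$ arrives at time $t/\theta\le1$ with $t\in[\tau_{b-1},\tau_b)$, run $P_b(S_{t/\theta}[\theta\tau_b/t])$ afresh and select $e$ with probability $x_t(e)$. The resulting acceptance probabilities depend only on the time and the observed set, and sum to at most $\ell(t)$. If we add quitting as in the debt algorithm, then \eqref{eq:pi} shows that the algorithm is still running at time $t/\theta$ with probability $\sigma(t)$, whatever the observed set. The input to $P_b$ is distributed as $\Omega[\tau_b]$, so $e$ is selected with probability $\sum_bJ_b$. Omitting the quitting can only increase this probability. It remains to take $\eta$ small.
\end{proof}

\subsection{Dependent sampling and i.i.d.\ items}
In the dependent sampling model \cite{KNR20,CCES} the sample is a uniformly random set of $\lfloor pN\rfloor$ items. The online set has exactly $n=N-\lfloor pN\rfloor$ items, so the rule only needs to be defined on sets of this size.

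\begin{thm}\label{thm:dep}
Let $p\in[1/2,1)$ and $\varepsilon>0$. For all large enough $N$, there is an algorithm in the dependent sampling model with $\PP(\ALG=e)\ge(\alpha(p)-\varepsilon)\,\PP(c(O)=e)$ for every choice rule $c$ on sets of size $n$ and every item $e$.
\end{thm}

\begin{proof}
Let $q=1-p$ and $P_e=\PP(c(O)=e)$, and fix a positive $\alpha\in(\alpha(p)-\varepsilon,\alpha(p))$. Corollary~\ref{cor:time} gives $\theta\in(p,1)$ with $\alpha\le\omega(p/\theta,q/\theta)$. Extend $c$ to larger sets by applying it to a uniformly random subset of size $n$, and to smaller sets by $\bot$. Assign $N$ sorted uniform times to the sample, in random order, followed by the online items. Run the debt algorithm for $(p/\theta,q/\theta,\alpha)$. By Theorem~\ref{thm:alg} it picks $e$ with probability
\[
\alpha\,\PP\bigl(\mathrm{Bin}(N,q/\theta)\ge n\bigr)P_e=(\alpha-o(1))P_e .
\]

We must discard the pick if it lies in the sample $H$. Let $\tau$ be the time of the first online item, which is independent of $H$. Given $\tau$ and $H$, the times of the items in $H$ are independent and uniform in $[0,\tau]$. So $e$ is picked before $\tau$ with probability $A_\tau(H,e)$. This is zero if $\tau\le p/\theta$. Otherwise it is at most $D_\tau(H,e)\le\PP(c(H)=e\mid H)$, by Lemma~\ref{lem:major} and \eqref{eq:ADr}, which continues to hold after $t_\infty$ with $r=0$. Averaging over $H$ and $\tau$, the loss is at most $\PP(\tau>p/\theta)P_e=o(1)P_e$. Neither error term depends on $c$ or $e$.
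\end{proof}

Conditioning on the set of realized items gives the same statement for i.i.d.\ items from an unknown distribution on any space. In particular, with $n$ samples and $n$ online items, the law of the selected item is at least $\alpha(1/2)-o(1)$ times the law of the winner, for any measurable symmetric rule that chooses among $n$ items.

\appendix
\section{Proofs of Section~\ref{sec:opt}}\label{app}

Throughout, $\alpha\le3/4$. For a given $k$ we write
\[
s=q/t_k,\qquad u=(k-1)s,\qquad\sigma_k=\sigma(t_k),\qquad\xi_k=g_k/t_k .
\]
By \eqref{eq:schedule}, $\xi_k=\delta_k(t_k)/\sigma_k$.

\subsection{Ratios of consecutive gaps}
On $(q,t_{j+1})$ let $\rho_j=\varphi_{j+1}/\varphi_j$ and $\eta_j=\rho_j-(t-q)$. We claim that on this interval $\eta_j$ is nonnegative and nondecreasing, and $\eta_{j+1}\le\eta_j$.

On phase $j$ the function $\varphi_j$ decreases and $\varphi_{j+1}'=j\varphi_j$, so $\rho_j'\ge j$ and $\eta_j$ is nondecreasing there. Also $\eta_1=0$ up to time $t_1$ (as a limit if $t_1=q$). For $t<t_{j+1}$ we have $(\varphi_{j+2}-(t-q)\varphi_{j+1})'=\eta_j\varphi_{j+1}'$, so
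\[
\eta_{j+1}(t)=\frac1{\varphi_{j+1}(t)}\int_q^t\eta_j\,d\varphi_{j+1}.
\]
This is a running average of $\eta_j$, and the claim follows by induction. We draw two consequences.

First, at time $t_k$ we have $\delta_j=0$ for $j<k$ and $\delta_{j+1}\ge(1-s)\delta_j$ for $j\ge k$. So $\sum_{j\ge i}\delta_j\ge\delta_i/s$ for all $i\ge k$. This gives $G_1\ge\delta_k/s$ and $G_\infty\ge(k-1+1/s)G_1$. By Lemma~\ref{lem:schedule}(iii),
\begin{equation}\label{eq:tail}
\sigma_k\ge\frac14+\frac{1+u}s\,G_1(t_k)\ge\frac14+\frac{1+u}{s^2}\,\delta_k(t_k).
\end{equation}

Second, put $\rho=\rho_k(t_k)$ and $g=g_k$. At time $t_k$ we have $\varphi_{k+1}=\rho\varphi_k$ and $\varphi_{k+2}\le\rho^2\varphi_k$. During phase $k$ the function $\varphi_k$ falls linearly to zero, so
\begin{gather*}
\frac{t_{k+1}g_{k+1}}{g_k}=\frac{\varphi_{k+1}(t_{k+1})}{\varphi_k(t_k)}=\rho+\frac{kg}2,\\
\frac{\varphi_{k+2}(t_{k+1})}{\varphi_k(t_k)}\le\rho^2+(k+1)g\rho+\frac{k(k+1)g^2}3\le\Bigl(\rho+\frac{kg}2\Bigr)\Bigl(\rho+g+\frac{2kg}3\Bigr).
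\end{gather*}
Hence $\rho_{k+1}(t_{k+1})\le\rho+g+\frac23kg$. Starting from $\rho_1(t_1)=a-q$, we get $\rho_k(t_k)\le t_k-q+\frac23\sum_{i<k}ig_i$. Moreover $\sum_{i<k}ig_i\le t_k\sum_{i<k}ih_i=t_k\ln(1/\sigma_k)$. The first line of the display, applied to $k-1$, now gives
\begin{equation}\label{eq:ratio}
\frac{g_k}{g_{k-1}}\le1-s+\frac23\ln\frac1{\sigma_k}\qquad(k\ge2).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:est}(a)}
Recall that $h_k=\ln(1+\xi_k)$. We have $\xi_1=\alpha(q/a)^2\le\min(3/4,q/a)$, which gives the bound on $h_1$. It also gives
\[
\xi_2=\frac{\xi_1(1-q/a+\xi_1/2)}{(1+\xi_1)^2}\le\frac{\xi_1(1-\xi_1/2)}{(1+\xi_1)^2}\le\frac16,
\]
where the last step is equivalent to $(2\xi_1-1)^2\ge0$.

For $k\ge3$ let $m=k-1$ and $\nu=(m+1)(m+2)$, and write $s=v/(m+v)$ with $v>0$. By \eqref{eq:tail} and Lemma~\ref{lem:schedule}(i),
\begin{align*}
\frac1{\xi_k}&\ge\frac{(1-s)^{-m}}{3s^2}+\frac{1+ms}{s^2}
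=\frac{m^2}{3v^2}\Bigl(1+\frac vm\Bigr)^{m+2}+\frac{m^2}{v^2}+\frac{m(m+2)}v+m+1\\
&\ge\frac{4m^2}{3v^2}+\frac{4m(m+2)}{3v}+m+1+\frac\nu6+\frac{\nu v}{18}+\frac{\nu(m-1)v^2}{72m},
\end{align*}
where we kept five terms of the binomial expansion. Now use $v^{-2}\ge\frac1{2v}-\frac1{16}$, $v^2\ge6v-9$ and $\nu(m-1)/m\le m^2+2m-1$ to obtain
\[
\frac1{\xi_k}\ge\frac{2m(3m+4)}{3v}+\frac{\nu(5m-3)}{36m}\,v+\frac{-m^2+30m+35}{24}.
\]
By the AM--GM inequality the first two terms sum to at least $\bigl(\frac2{27}\nu(3m+4)(5m-3)\bigr)^{1/2}$. This is at least $(25m^2+42m+4)/24$, because
\[
128\nu(3m+4)(5m-3)-3(25m^2+42m+4)^2=45m^4+868m^3+636m^2-2800m-3120
\]
is positive for $m\ge2$. So $1/\xi_k\ge\nu-3/8$. Hence $\xi_k\le\frac1\nu+\frac1{2\nu^2}\le\ee^{1/\nu}-1$, that is, $h_k\le1/\nu$.\qed

\subsection{Proof of Lemma~\ref{lem:est}(b)}
Let $W=tG_1$ and $\beta_i=(i-1)/t_i+1/q$. By part (a), $\beta_i$ is nondecreasing for $i\ge2$. By \eqref{eq:tail}, $\sigma-\beta_iW\ge1/4$ at time $t_i$. On phase $i$ this function has derivative $\sigma(\beta_i-i/t)\ge0$, since $q\le t_i$. So for $k\ge2$,
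\[
-W'=\sigma\ge\tfrac14+\beta_kW\qquad\text{on }[t_k,t_\infty).
\]
Integrating gives $t_\infty-t_k\le z/\beta_k$, where $z=\ln(1+4\beta_kW(t_k))$. We have $\beta_k=(1+u)/q$, and $W(t_k)\le\alpha q(1-s)^{k-1}$ by Lemma~\ref{lem:schedule}(i). Therefore
\begin{equation}\label{eq:kappa}
\kappa_k\le\frac{u+s}{1+u}\,z,\qquad z\le\ln(4\sigma_k),\qquad z\le\ln\bigl(1+3(1+u)\ee^{-u}\bigr).
\end{equation}
For $k=2$ this gives $\kappa_2\xi_2\le(\ln4)/6<1/4$.

Let $k\ge3$, so that $u\ge2s$, and put $C=1.925>1+\frac23\ln4$. Since $k/(k-1)=(u+s)/u$, equations \eqref{eq:ratio} and \eqref{eq:kappa} give
\[
\frac k{k-1}\cdot\frac{\kappa_kg_k}{g_{k-1}}\le\Pi:=\frac{(u+s)^2}{u(1+u)}\;z\Bigl(C-s-\frac{2z}3\Bigr).
\]

Suppose first that $u\le5/2$. We use $z(C-s-\frac23z)\le\frac38(C-s)^2$. For fixed $s$, the derivative of $(u+s)^2/(u(1+u))$ has the sign of $u(1-2s)-s$. Its maximum over $[2s,5/2]$ is therefore at an endpoint. The endpoint $u=2s$ gives
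\[
\frac{27}{16}\cdot\frac{s(C-s)^2}{1+2s}\le\frac{27}{32\sqrt2}\,\sqrt s\,(C-s)^2<0.88,
\]
as the middle expression is largest at $s=C/5$. The endpoint $u=5/2$ gives
\[
\frac{15}{56}\Bigl(\bigl(1+\tfrac{2s}5\bigr)(C-s)\Bigr)^2\le\frac{15}{56}\,C^2<0.993 .
\]

Suppose now that $u>5/2$. Then $z\le\ln(1+10.5\,\ee^{-5/2})<5/8$, and $z(C-s-\frac23z)$ is increasing on $[0,5/8]$ because $s\le1$. By the AM--GM inequality,
\[
\Pi\le\frac58\Bigl(1+\frac{2s}5\Bigr)^2(1.51-s)=\frac1{20}\Bigl(\frac52+s\Bigr)^2(3.02-2s)\le\frac1{20}\Bigl(\frac{8.02}3\Bigr)^3<0.96 .
\]
In both cases $\Pi\le0.995$.\qed

\end{document}
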